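# Learning from a Private Generator without Paying for Each Sample

Claude

*Autonomous unpublished manuscript*

## Abstract

Many differentially private algorithms are generators: each call returns one random example and spends privacy $\varepsilon$. Training a model on such examples takes many calls, and composition charges for all of them. We determine the cost when only the model is released. Suppose a class of VC dimension $d$ contains a hypothesis of error $\eta$. We show how to find a hypothesis of error $\alpha>\eta$, with probability $1-\beta$, at privacy cost
$$O\!\left(\frac{d\log(1/\eta)+\log(1/\beta)}{\log(\alpha/\eta)}\right)\cdot\varepsilon ,$$
and we prove a matching lower bound for proper learners. When $\eta$ is small the cost is $O(d\varepsilon)$, whatever the accuracy and confidence. For agnostic learning with excess error $\theta$ and constant confidence it is $O(d\varepsilon/\theta)$. These two bounds are optimal for improper learners as well. Our learner treats the generator as a black box and calls it a hidden random number of times, polynomial in expectation.

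## 1 Introduction

A private algorithm often gives access to a distribution one draw at a time. Examples are posterior sampling (Wang et al., 2015) and private prediction on a random unlabeled point (Dwork & Feldman, 2018). One draw is seldom the goal. We usually want something fitted to many draws, such as a student classifier, a credible region, or a decision with small expected loss.

Composition bounds the privacy loss by the number of draws times the loss per draw. This bound would hold even if all the draws were published, and it grows polynomially with the accuracy we ask for. In one special case a far better bound is known: the best of many draws can be released for the price of about two, provided the number of draws is random and secret (Liu & Talwar, 2019; Papernot & Steinke, 2022). A trained model, however, need not be one of the draws, and it can depend on all of them.

*How much privacy does it cost to release a model trained on the output of a private generator?* We answer this question for proper learning of VC classes, up to a constant factor.

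### 1.1 Our Contributions

- **We show that, at low noise, the cost does not depend on the accuracy.** Every class of VC dimension $d$ can be learned properly for the price of $O(d)$ draws, to any error and with any confidence. The best combinations of earlier tools that we know give about $d\log(1/\alpha)$ or about $d^2$. A linear bound would follow from the sample compression conjecture, but our proof is unconditional.

- **We determine the cost at every noise level.** One formula covers the whole range from realizable to agnostic learning. It is tight for proper learners throughout, and for all learners at both ends of the range.

- **We give a generic way to compute privately on a generator.** Attach Poisson arrival times to the draws. Changing one person's data then amounts to keeping the same draws and slightly rescaling their times. Logarithms of waiting times therefore behave like ordinary low-sensitivity statistics.

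### 1.2 Background and Related Work

Write $Q\approx_\varepsilon Q'$ if $e^{-\varepsilon}Q(S)\le Q'(S)\le e^{\varepsilon}Q(S)$ for all events $S$. An algorithm is $\varepsilon$-differentially private ($\varepsilon$-DP) if its output distributions on neighbouring datasets are related in this way (Dwork et al., 2006). Logarithms are natural unless a base is shown.

Liu & Talwar (2019) proved that the best of a geometric number of $\varepsilon$-DP runs is $3\varepsilon$-DP, and that sampling conditioned on an event is $2\varepsilon$-DP. Papernot & Steinke (2022) analyzed negative binomial and Poisson numbers of runs and extended the guarantees to Rényi DP. Further work gives high-confidence selection and private tests of a mechanism's success probability (Cohen et al., 2023; Chaturvedi et al., 2026), and accounting that charges only for outputs landing in a target set (Cohen & Lyu, 2023). Selecting an output of high rank is a learning problem of VC dimension one. We have not found the question for general classes posed in the literature.

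Our proofs use several known ideas. The hidden random number of calls comes from the selection papers above. Rescaling Poisson times by a likelihood ratio is the basis of the Poisson functional representation (Li & El Gamal, 2018). Liu et al. (2024) combine it with power-law weights on the times in order to compress one private output. We put such weights on hypotheses. Our candidates are the first hypotheses, in a fixed order, with each pattern on the sample, as in Steinke & Zakynthinou (2020). Running the exponential mechanism (McSherry & Talwar, 2007) on a cover built from a sample is standard when that sample is public (Alon et al., 2019). Here the sample is private, so the cover must be protected too.

## 2 Motivation

With a fixed number of calls, composition can be tight even for selection (Liu & Talwar, 2019). One might hope that a geometric number of calls also repairs empirical risk minimization. The following example shows that it does not.

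Take points $x_0,x_1,\dots,x_N$ with $N\ge2$. For $i\le N$, hypothesis $h_i$ errs only on $x_i$, and $h_{N+1}$ never errs. This class has VC dimension one. The learner returns the first hypothesis with no errors on its sample.

Let $p=1/(2N)$. Each of $x_1,\dots,x_{N-1}$ has mass $p$, the point $x_N$ has mass $q\in\{p,2p\}$, and $x_0$ has the rest. The two distributions are within a factor of $2$ of each other.

A geometric sample size with mean $2N$ is a Poisson variable whose mean $T$ is exponential with rate $p$. Since $e^{-pT}$ is uniform on $[0,1]$,
$$\Pr[\text{output}=h_N]=\mathbb E\big[(1-e^{-pT})^{N-1}e^{-qT}\big]=\int_0^1(1-u)^{N-1}u^{q/p}\,du .$$
This equals $\frac1{N(N+1)}$ for $q=p$ and $\frac2{N(N+1)(N+2)}$ for $q=2p$. A factor of $2$ in the generator has become a factor of $(N+2)/2$ in the model. The privacy loss thus grows with the expected sample size, and we need to change the learning rule.

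## 3 Our Positive Results

### 3.1 Problem Formulation

Examples lie in a standard Borel space $\mathcal Z$. The class $\mathcal H=\{h_1,h_2,\dots\}$ is finite or countable, which avoids questions of measurability. Each $h$ has a measurable error set $E_h\subseteq\mathcal Z$, and $\mathrm{err}_Q(h)=Q(E_h)$. The integer $d\ge1$ bounds the VC dimension of the error sets.

For binary classification, $E_h=\{(x,y):h(x)\ne y\}$, and this is the usual VC dimension. A loss $\ell(h,z)\in[0,1]$ is covered by appending a uniform $u\in[0,1]$ to each example and setting $E_h=\{(z,u):u<\ell(h,z)\}$. Then $d$ is the pseudo-dimension of the loss class.

A learner $A$ requests independent draws from an unknown $Q$. Let $A(Q)$ denote the distribution of its output. The number of requests is not part of the output.

**Definition 1 (Accuracy and Overhead).** $A$ is an *$(\eta,\alpha,\beta)$-learner* if, whenever some $h\in\mathcal H$ has $\mathrm{err}_Q(h)\le\eta$, its output has error at most $\alpha$ with probability at least $1-\beta$. It is *proper* if its output lies in $\mathcal H$. It has *overhead $L$* if, for all $\varepsilon$, $Q$ and $Q'$,
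$$Q\approx_\varepsilon Q'\implies A(Q)\approx_{L\varepsilon}A(Q').$$

Equivalently, running $A$ on any $\varepsilon$-DP generator is $L\varepsilon$-DP. Privacy must hold even when no hypothesis has small error. The definition also has a meaning outside DP: reweighting subpopulations by factors $e^{\pm\varepsilon}$ changes the distribution of the model by at most $e^{\pm L\varepsilon}$.

### 3.2 Strawman approaches: composition, boosting, and compression

We sketch three baselines for $\eta=0$ and constant $\beta$. Nothing later depends on these sketches.

Composition gives overhead equal to the sample complexity, which is $\Theta(d/\alpha)$ (Hanneke, 2016).

Boosting by filtering (Freund, 1995) keeps only about $d\log(1/\alpha)$ examples. Each is a conditional sample costing $2\varepsilon$, so the overhead is of that order.

Given a sample compression scheme of size $k$, we can reconstruct a hypothesis from $k$ fresh draws, test it privately, and repeat until one passes. This gives overhead $O(k)$ with a number of calls exponential in $k$. The general bound on $k$ was exponential in $d$ (Moran & Yehudayoff, 2016) and is now nearly quadratic (Cai et al., 2026). The assertion that $k=O(d)$ is the sample compression conjecture.

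### 3.3 Our algorithm for learning from a generator

The learner samples the arrival times $T_1<T_2<\cdots$ of a rate-one Poisson process and assigns time $T_k$ to the $k$th draw $z_k$. We call $\Pi=((z_k,T_k))_{k\ge1}$ the *stream*. We describe the algorithm on the whole stream and show later that finitely many draws suffice.

**Birth times.** The birth time $\tau(h_j)$ is the first time by which, for every $i<j$, the stream contains an example in $E_{h_i}\triangle E_{h_j}$. It is infinite if this never happens, and $\tau(h_1)=0$. The set
$$\mathcal N_u=\{h:\tau(h)\le u\}$$
contains exactly one hypothesis for each error pattern on the examples that have arrived by time $u$.

**Estimates.** For $r\in(0,1/2]$ let $t(r)=C_0d/r^3$, where $C_0\ge1$ is the absolute constant of Lemma 8. Given a precision $\xi\in(0,1/2]$, let $m=\lceil2t(\xi)\rceil$. Let $W(S)$ be the arrival time of the $m$th example in $S$, or $\infty$ if there is none. We use the inverse-sampling estimate (cf. Huber, 2017)
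$$\widehat Q(S)=\max\{\xi,\;m/W(S)\}.$$
All these estimates are determined by the stream up to time $m/\xi$.

**Selection.** The procedure $\mathsf{Select}(s,\Delta,r)$ takes a bounded score $s:\mathcal H\to\mathbb R$, a tolerance $\Delta>0$ and a radius $r\in(0,1/2]$. Set
$$t=t(r),\qquad M=2(et/d)^d,\qquad \lambda=2\log(Mr^{-4d})=O(d\log(1/r)).$$
The procedure returns $g\in\mathcal H$ with probability proportional to $w(g)=p(g)\,e^{-\lambda\bar s(g)}$, where
$$p(g)=\min\Big\{1,\Big(\frac t{\tau(g)}\Big)^{4d}\Big\},\qquad \bar s(g)=\min\Big\{1,\frac{s(g)-\inf_{\mathcal H}s}{\Delta}\Big\}.$$

When $\alpha\ge2\eta$, the learner calls $\mathsf{Select}$ once, with score $\log\max\{\widehat Q(E_g),\eta\}$. When $\alpha<2\eta$, it calls $\mathsf{Select}$ at successively smaller radii. Appendix B gives the parameters.

### 3.4 Main Results

**Theorem 2 (Main Result).** Let $0<\eta<\alpha\le1/2$ and $\beta\in(0,1)$. There is a proper $(\eta,\alpha,\beta)$-learner for $\mathcal H$ with overhead
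$$O\!\left(\frac{d\log(1/\eta)+\log(1/\beta)}{\log(\alpha/\eta)}\right).$$
It chooses the number of calls $K$ before seeing any draw, and
$$\mathbb E K\le(d+\log(1/\beta))\cdot\min\{\eta,\alpha-\eta\}^{-O(1)}.$$

The two ends of the range are easier to read separately.

**Corollary 3 (Low Noise).** Let $\alpha\in(0,1/2]$ and $\beta\in(0,1)$. There is a proper $(\alpha^2\beta^{1/d},\alpha,\beta)$-learner with overhead $O(d)$ and $\mathbb EK\le d\cdot(\alpha\beta^{1/d})^{-O(1)}$. The implicit constants are absolute.

This includes the realizable case. Some tolerance to noise matters in applications, because a pure DP generator has the same null sets on every dataset.

**Corollary 4 (Agnostic Learning).** Let $\theta,\beta\in(0,1/2]$. There is a proper learner with overhead $O((d+\log(1/\beta))/\theta)$ whose output, for every $Q$, has error at most $\inf_h\mathrm{err}_Q(h)+\theta$ with probability at least $1-\beta$.

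The following lower bounds already hold for binary classification.

**Theorem 5 (Tightness).** Let $0\le\eta<\alpha\le1/100$ and $0<\beta\le1/4$. For $\eta>0$ write $\gamma=\log(\alpha/\eta)$. Let $L$ be the overhead of an $(\eta,\alpha,\beta)$-learner.

1. For some class of VC dimension $d$, every learner has $L\ge d/6$. If $\eta=0$, we assume that the expected number of calls is bounded uniformly over $Q$.
2. If $\eta>0$, every learner has $L=\Omega((d+\log(1/\beta))/\gamma)$. This holds for every class of VC dimension $d\ge2$, and for thresholds when $d=1$.
3. If $\eta>0$, then for some class of VC dimension at most $d$, every proper learner has $L\ge d\log(1/\alpha)/(10\gamma)$.

Since $d\log(1/\eta)/\gamma=d+d\log(1/\alpha)/\gamma$, Theorem 2 is optimal for proper learners in the worst case over classes. Part 1 shows that Corollary 3 is optimal among all learners. Part 2 with $\eta=1/200$ shows the same for Corollary 4 when $\theta\le1/200$.

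### 3.5 Generic Privacy Bound for Any Function of the Stream

Two streams are *$\varepsilon$-close* if there is a bijection between their points that preserves the examples and changes each time by a factor in $[e^{-\varepsilon},e^\varepsilon]$. The order of arrival may change.

**Lemma 6 (Generic Bound).** If $Q\approx_\varepsilon Q'$, their streams can be coupled so that they are $\varepsilon$-close almost surely. Consequently, if a randomized function $F$ of the stream satisfies $F(\Pi)\approx_{L\varepsilon}F(\Pi')$ for all $\varepsilon$ and all $\varepsilon$-close $\Pi,\Pi'$, then it defines a learner with overhead $L$.

Take any property of a multiset of examples that is preserved by adding examples. The first time at which it holds differs by a factor of at most $e^\varepsilon$ between $\varepsilon$-close streams, however many examples the property involves. In particular, simultaneously for all $h$ and $S$,
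$$e^{-\varepsilon}\tau(h)\le\tau'(h)\le e^\varepsilon\tau(h),\qquad e^{-\varepsilon}\widehat Q(S)\le\widehat Q'(S)\le e^\varepsilon\widehat Q(S).\tag{1}$$

This is why no compression scheme is needed. A hypothesis may depend on many examples, but its weight $p(h)$ depends on them through a single waiting time. Only about $u^d$ hypotheses are born by time $u$, so an exponent of order $d$ makes the weights summable.

### 3.6 Utility and Number of Calls

A score computed from the stream is *$\sigma$-sensitive* if each of its values differs by at most $\sigma\varepsilon$ between $\varepsilon$-close streams.

**Lemma 7 (Selection).** $\mathsf{Select}(s,\Delta,r)$ is well defined almost surely and has the following properties.

1. *Privacy.* If $s$ is $\sigma$-sensitive, the output distributions on $\varepsilon$-close streams are related by $\approx_{L\varepsilon}$, with $L=8d+4\lambda\sigma/\Delta$.
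2. *Utility.* There is an event $\mathcal G_r$ for the stream, not depending on $s$ and of probability at least $1-2r^{2d}$, on which the following hold.
   - (a) For every $h\in\mathcal H$ there is $g\in\mathcal N_t$ with $Q(E_h\triangle E_g)\le r$.
   - (b) If some $g\in\mathcal N_t$ has $s(g)\le\inf s+\Delta/2$, then the output has score less than $\inf s+\Delta$, except with conditional probability $r^{2d}$.
3. *Calls.* Given the score, the output can be sampled exactly from the first $K_0$ draws. Here $K_0$ depends only on $d$, $r$, the arrival times and other internal randomness, and $\mathbb EK_0\le d\cdot r^{-O(1)}$.

## 4 Conclusion

Training on a private generator costs far less privacy than the number of training examples suggests. At low noise the overhead is linear in the VC dimension. In general, for proper learners, it is given by Theorem 2.

**Limitations.** We count calls and make no claim about computation. The learner uses real-valued randomness and searches over error patterns. Its randomness, including $K$, must stay hidden. For improper learners our bounds match when $\eta\le\alpha^{1+\Omega(1)}$ or $\alpha=\Omega(1)$. Between these cases they differ by a factor of at most $O(\log(1/\alpha))$. Finally, the lower bounds concern black-box learners under pure DP. Better bounds may be possible under approximate DP or with access to the generator's internals.

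## References

- N. Alon, R. Bassily, S. Moran. Limits of private learning with access to public data. NeurIPS 2019.
- N. Alon, S. Hanneke, R. Holzman, S. Moran. A theory of PAC learnability of partial concept classes. FOCS 2021.
- O. Bousquet, S. Hanneke, S. Moran, N. Zhivotovskiy. Proper learning, Helly number, and an optimal SVM bound. COLT 2020.
- Y. Cai, V. Gupta, Y. Jiang, C. Liaw, A. Mehta, S. Moran, G. Velegkas, D. Wang, M. K. Warmuth. Near-quadratic sample compression for all VC classes. arXiv:2611.25011, 2026.
- A. Chaturvedi, M. Henzinger, J. Upadhyay. Near-optimal generalized private testing. arXiv:2605.21601, 2026.
- E. Cohen, X. Lyu. The target-charging technique for privacy analysis across interactive computations. NeurIPS 2023.
- E. Cohen, X. Lyu, J. Nelson, T. Sarlós, U. Stemmer. Generalized private selection and testing with high confidence. ITCS 2023.
- R. M. Dudley. Central limit theorems for empirical measures. Annals of Probability, 1978.
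- C. Dwork, V. Feldman. Privacy-preserving prediction. COLT 2018.
- C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC 2006.
- V. Feldman, D. Xiao. Sample complexity bounds on differentially private learning via communication complexity. SIAM Journal on Computing, 2015.
- Y. Freund. Boosting a weak learning algorithm by majority. Information and Computation, 1995.
- S. Hanneke. The optimal sample complexity of PAC learning. JMLR, 2016.
- M. Hardt, K. Talwar. On the geometry of differential privacy. STOC 2010.
- M. Huber. A Bernoulli mean estimate with known relative error distribution. Random Structures & Algorithms, 2017.
- P. Kairouz, S. Oh, P. Viswanath. The composition theorem for differential privacy. ICML 2015.
- G. Last, M. Penrose. *Lectures on the Poisson Process.* Cambridge University Press, 2017.
- C. T. Li, A. El Gamal. Strong functional representation lemma and applications to coding theorems. IEEE Transactions on Information Theory, 2018.
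- J. Liu, K. Talwar. Private selection from private candidates. STOC 2019.
- Y. Liu, W.-N. Chen, A. Özgür, C. T. Li. Universal exact compression of differentially private mechanisms. NeurIPS 2024.
- F. McSherry, K. Talwar. Mechanism design via differential privacy. FOCS 2007.
- S. Moran, A. Yehudayoff. Sample compression schemes for VC classes. Journal of the ACM, 2016.
- N. Papernot, T. Steinke. Hyperparameter tuning with Renyi differential privacy. ICLR 2022.
- T. Steinke, L. Zakynthinou. Reasoning about generalization via conditional mutual information. COLT 2020.
- M. Talagrand. Sharper bounds for Gaussian and empirical processes. Annals of Probability, 1994.
- Y.-X. Wang, S. Fienberg, A. Smola. Privacy for free: posterior sampling and stochastic gradient Monte Carlo. ICML 2015.

## A Further Background

We use three standard facts about a countable set family of VC dimension at most $d$.

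- It has at most $\Phi_d(k)=\sum_{i\le d}\binom ki$ patterns on $k$ points, and $\Phi_d(k)\le(ek/d)^d$ for $k\ge d$ (Sauer's lemma).
- Differences and symmetric differences of its members form a family of VC dimension $O(d)$.
- With probability at least $1-\delta$, the frequencies of all its members in $n$ independent draws are within $O(\sqrt{(d+\log(1/\delta))/n})$ of their probabilities (Talagrand, 1994).

Let $\mathcal A$ consist of all sets $S\setminus S'$ and $S\triangle S'$ with $S,S'\in\{E_h:h\in\mathcal H\}\cup\{\emptyset\}$. Let $n_u(S)$ count the examples in $S$ that have arrived by time $u$.

**Lemma 8.** There is an absolute constant $C_0$ with the following property. For each $r\in(0,1/2]$ and each fixed $u\ge C_0d/r^3$, with probability at least $1-r^{4d}$,
$$|n_u(S)/u-Q(S)|\le r\qquad\text{for all }S\in\mathcal A .$$

*Proof.* The total count $n=n_u(\mathcal Z)$ is Poisson with mean $u$. So $|n/u-1|\le r/2$ except with probability $2e^{-\Omega(ur^2)}$, which is at most $r^{4d}/2$ for large $C_0$.

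Condition on such an $n$ and apply the third fact to $\mathcal A$ with $\delta=r^{4d}/2$. For large $C_0$ it gives $|n_u(S)/n-Q(S)|\le r/2$ for all $S$. Finally, $|n_u(S)/u-n_u(S)/n|\le|n/u-1|$. ∎

**Lemma 9.** With probability at least $1-\xi^{2d}$, we have $|\widehat Q(S)-Q(S)|\le2\xi$ for all $S\in\mathcal A$.

*Proof.* Apply Lemma 8 with $r=\xi$ at the times $m/v$, where $v$ ranges over the multiples of $\xi$ in $(0,2]$. These times are at least $t(\xi)$. The total failure probability is at most $(2/\xi)\xi^{4d}\le\xi^{2d}$. Suppose there is no failure, and fix $S$.

For the upper bound, let $v$ be the least multiple of $\xi$ exceeding $Q(S)+\xi$. Then $n_{m/v}(S)<m$, so $\widehat Q(S)<v\le Q(S)+2\xi$.

The lower bound is trivial if $Q(S)<2\xi$. Otherwise, let $v$ be the greatest multiple of $\xi$ that is at most $Q(S)-\xi$. Then $n_{m/v}(S)\ge m$, so $\widehat Q(S)\ge v>Q(S)-2\xi$. ∎

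## B Proofs from Section 3

### B.1 Proof of the Generic Bound

*Proof of Lemma 6.* We use the marking and mapping theorems for Poisson processes (Last & Penrose, 2017, Chapter 5). By the marking theorem, the stream for $Q$ is a Poisson process on $\mathcal Z\times(0,\infty)$ with intensity $Q\otimes\mathrm{Leb}$, listed in order of time.

Choose a version $\phi$ of $dQ'/dQ$ with values in $[e^{-\varepsilon},e^\varepsilon]$. Map each point $(z,T)$ to $(z,T/\phi(z))$. By the mapping theorem, the image is a Poisson process. Its intensity on $S\times(0,u]$ is
$$\int_S u\,\phi(z)\,Q(dz)=u\,Q'(S).$$
The image is therefore a stream for $Q'$, and it is $\varepsilon$-close to the original.

For any event $O$, average the inequality $\Pr[F(\Pi)\in O\mid\Pi]\le e^{L\varepsilon}\Pr[F(\Pi')\in O\mid\Pi']$ over this coupling. The reverse inequality is symmetric. ∎

### B.2 Proof of the Selection Lemma

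*Proof of Lemma 7.* We first bound the total weight. If $n$ is Poisson with mean $u$, then $\mathbb E\binom ni=u^i/i!$. Sauer's lemma therefore gives, for $u\ge d$,
$$\mathbb E|\mathcal N_u|\le\sum_{i\le d}\frac{u^i}{i!}\le(eu/d)^d .$$
Also $p(g)=\int_t^\infty\mathbf 1[g\in\mathcal N_u]\,4d\,t^{4d}u^{-4d-1}\,du$. Hence
$$\mathbb E\sum_gp(g)\le\int_t^\infty(eu/d)^d\,4d\,t^{4d}u^{-4d-1}\,du=\tfrac43(et/d)^d\le M.\tag{2}$$
So $\sum_g w(g)$ is finite almost surely. It is positive because $w(h_1)\ge e^{-\lambda}$. By (1), finiteness on one stream implies finiteness on every close stream. On the remaining null set we return $h_1$.

**Privacy.** By (1), each $p(g)$ changes by a factor of at most $e^{4d\varepsilon}$. Both $s(g)$ and $\inf s$ change by at most $\sigma\varepsilon$, so $\bar s(g)$ changes by at most $2\sigma\varepsilon/\Delta$. Each weight therefore changes by a factor of at most $\exp((4d+2\lambda\sigma/\Delta)\varepsilon)$, and so does their sum. Taking the ratio proves part 1.

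**Utility.** Let $\mathcal G_r$ be the event that the conclusion of Lemma 8 holds at time $t$ and that $\sum_gp(g)\le Mr^{-2d}$. By (2) and Markov's inequality, it has probability at least $1-2r^{2d}$.

For (a), let $g\in\mathcal N_t$ have the same error pattern as $h$ up to time $t$. Then $n_t(E_h\triangle E_g)=0$, so $Q(E_h\triangle E_g)\le r$.

For (b), the given hypothesis has weight at least $e^{-\lambda/2}$. The hypotheses with score at least $\inf s+\Delta$ have total weight at most $Mr^{-2d}e^{-\lambda}$. One of them is returned with probability at most $Mr^{-2d}e^{-\lambda/2}=r^{2d}$.

**Calls.** We sample by a race of exponential variables. Take independent rate-one exponentials $X_0$ and $X_{k,i}$, for $k\ge1$ and $1\le i\le\Phi_d(k)$, independent of the stream. Give $X_0$ to $h_1$. Give $X_{k,i}$ to the $i$th hypothesis born at time $T_k$, if there is one. Return the hypothesis $g$ that minimizes its variable divided by $w(g)$. Since the weights are summable, the minimizer exists almost surely and has the required distribution.

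Call the slot $(k,i)$ *live* if
$$X_{k,i}\le e^\lambda(t/T_k)^{4d}X_0 .$$
A hypothesis in a slot that is not live loses to $h_1$. Let $K_0$ be the largest $k$ with a live slot, or $0$ if there is none. Then $K_0$ does not depend on the draws or the score. Given the score, $z_1,\dots,z_{K_0}$ suffice to find the winner.

It remains to bound $\mathbb EK_0$. The time $T_k$ has a Gamma distribution with shape $k$. For $k\ge8d$,
$$\mathbb E\,T_k^{-4d}=\frac{1}{(k-1)(k-2)\cdots(k-4d)}\le(2/k)^{4d}.$$
Also $\Pr[X_{k,i}\le aX_0]=a/(1+a)\le a$ for every $a>0$. So index $k$ has a live slot with probability at most
$$(ek/d)^d\,e^\lambda\,(2t/k)^{4d}=(B/k)^{3d},\qquad B=\big(e^{1+\lambda/d}(2t)^4/d\big)^{1/3}.$$
Here $4d\le B\le d\cdot r^{-O(1)}$. Therefore
$$\mathbb EK_0\le\lceil2B\rceil+B^{3d}\int_{2B}^\infty x^{1-3d}\,dx\le\lceil2B\rceil+4B^2\,8^{-d}\le d\cdot r^{-O(1)}.\qquad∎$$

### B.3 Proofs of the Learning Bounds

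Both learners below use a single stream. They take $K$ to be the maximum of $n_{m/\xi}(\mathcal Z)$ and the values $K_0$ of their selections. The radii are fixed in advance, so $K$ is determined before any draw is seen.

**Proposition 10 (Large Gap).** If $0<2\eta\le\alpha\le1/2$, there is a proper $(\eta,\alpha,\eta^d)$-learner with overhead $O(d\log(1/\eta)/\log(\alpha/\eta))$ and $\mathbb EK\le d\cdot\eta^{-O(1)}$.

*Proof.* Let $\gamma=\log(\alpha/\eta)\ge\log2$ and $\xi=r=\eta/100$. Return $\mathsf{Select}(s,\gamma/2,r)$ with
$$s(g)=\log\max\{\widehat Q(E_g),\eta\}.$$
By (1), this score is $1$-sensitive. Lemmas 6 and 7 give overhead $8d+8\lambda/\gamma$. This has the claimed order because $\gamma\le\log(1/\eta)$. The bound on $\mathbb EK$ follows from Lemma 7(3).

For accuracy, assume $\mathcal G_r$ and the event of Lemma 9. Some hypothesis has error at most $\eta$, so some $g\in\mathcal N_t$ has error at most $1.01\eta$. For this $g$,
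$$\log\eta\le\inf s\le s(g)\le\log(1.03\eta).$$
Since $\log1.03\le\gamma/4$, Lemma 7(2b) applies. Except with probability $r^{2d}$, the output has estimated error at most $1.03\,\eta\, e^{\gamma/2}=1.03\sqrt{\eta\alpha}$. Its true error is then at most $1.05\sqrt{\eta\alpha}<\alpha$.

The total failure probability is at most $4(\eta/100)^{2d}\le\eta^d$. ∎

When $\alpha$ is close to $\eta$, one selection would need radius about $\alpha-\eta$ and would lose a logarithm. We avoid this by chaining (Dudley, 1978). The later stages search finer covers, but their scores are less sensitive.

**Proposition 11 (Small Gap).** Let $0<\theta\le\eta\le1$. There is a proper learner with overhead $O(d\,\eta\log(2/\eta)/\theta)$ and $\mathbb EK\le d\cdot(2/\theta)^{O(1)}$ that has the following guarantee. With probability at least $1-(\eta/2)^d$, its output has error at most $\mathrm{err}_Q(f_0)+\theta$ for every $f_0\in\mathcal H$ with $\mathrm{err}_Q(f_0)\le\eta$.

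*Proof.* Set
$$J=\lceil\log_2(2\eta/\theta)\rceil,\qquad\rho_j=\eta2^{-j},\qquad\Delta_j=\frac{\theta}{8j^2},\qquad\xi=\frac{\Delta_J}{16}.$$
Then $\theta/4<\rho_J\le\theta/2$. For $1\le j\le J$ we have
$$\xi\le\rho_j/32,\qquad\xi\le\Delta_j/16,\qquad4\Delta_j<\rho_{j-1}.\tag{3}$$

Start with $C_0'=\emptyset$. At stage $j=1,\dots,J$, write $C=C'_{j-1}$ and $\rho=\rho_{j-1}$, and define
$$\ell_j(h)=\min\{\widehat Q(E_h\setminus C),3\rho\}-\min\{\widehat Q(C\setminus E_h),\rho\},$$
$$s_j(g)=\min_{h\in\mathcal H}\Big[\ell_j(h)+2\Delta_j\min\Big\{\frac{2\widehat Q(E_h\triangle E_g)}{\rho_j},1\Big\}\Big].$$
These expressions depend on the hypotheses only through their patterns on a finite sample, so the minima are attained. Let $g_j=\mathsf{Select}(s_j,\Delta_j,\rho_j/16)$, using fresh exponential variables, and let $C'_j=E_{g_j}$. The learner returns $g_J$.

**Privacy.** The map $x\mapsto\min\{e^x,c\}$ is $c$-Lipschitz. Fix $g_1,\dots,g_{j-1}$. By (1), the score $s_j$ then has sensitivity at most $4\rho_{j-1}+2\Delta_j\le5\rho_{j-1}$.

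For a fixed pair of close streams, multiply the bounds of Lemma 7(1) over the stages. Then apply Lemma 6. The terms $8d$ are absorbed because $\rho_{j-1}/\Delta_j\ge1$, so the overhead is
$$\sum_{j=1}^JO\Big(d\log\frac{16}{\rho_j}\cdot\frac{\rho_{j-1}}{\Delta_j}\Big)\le O\Big(\frac{d\eta}\theta\Big)\sum_{j\ge1}\Big(\log\frac2\eta+j\Big)j^22^{-j}=O\Big(\frac{d\eta\log(2/\eta)}\theta\Big).$$
The bound on $\mathbb EK$ follows from Lemma 7(3), since $J=O(\log(2/\theta))$ and every radius exceeds $\theta/64$.

**Every stage succeeds.** Assume the event of Lemma 9 and all the events $\mathcal G_{\rho_j/16}$. Let $\ell_j^*=\min_h\ell_j(h)$, so that $\inf s_j\ge\ell_j^*$.

Apply Lemma 7(2a) to a minimizer $h$ of $\ell_j$. By (3), the resulting $g\in\mathcal N_{t(\rho_j/16)}$ has $\widehat Q(E_h\triangle E_g)\le\rho_j/8$. Hence $s_j(g)\le\ell_j^*+\Delta_j/2$. Lemma 7(2b) now gives
$$s_j(g_j)<\ell_j^*+\tfrac32\Delta_j,\tag{4}$$
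except with conditional probability $(\rho_j/16)^{2d}$. The total failure probability is at most
$$\xi^{2d}+3\sum_{j\ge1}(\rho_j/16)^{2d}\le(\eta/2)^d .$$

**Accuracy.** Suppose also that (4) holds at every stage. For $j\ge1$, let $f_j$ attain the minimum that defines $s_j(g_j)$. We first show that
$$Q(E_{f_j}\triangle C'_j)\le\rho_j\qquad(0\le j\le J).\tag{5}$$
For $j=0$ this is the assumption on $f_0$. For $j\ge1$, inequality (4) forces the penalty term to be less than $2\Delta_j$. So $\widehat Q(E_{f_j}\triangle C'_j)<\rho_j/2$, and (5) follows from (3).

Next fix $j\ge1$, with $C$ and $\rho$ as above. By (5), both $Q(E_{f_{j-1}}\setminus C)$ and $Q(C\setminus E_{f_{j-1}})$ are at most $\rho$. Hence
$$\ell_j(f_{j-1})\le\mathrm{err}_Q(f_{j-1})-Q(C)+4\xi\le\rho+4\xi .$$
By (4) and (3),
$$\ell_j(f_j)\le\ell_j(f_{j-1})+\tfrac32\Delta_j<2\rho .$$
If $\widehat Q(E_{f_j}\setminus C)$ were at least $3\rho$, we would have $\ell_j(f_j)\ge2\rho$. So the first cap in $\ell_j(f_j)$ is inactive, and
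$$\ell_j(f_j)\ge\widehat Q(E_{f_j}\setminus C)-\widehat Q(C\setminus E_{f_j})\ge\mathrm{err}_Q(f_j)-Q(C)-4\xi .$$
The last three displays give
$$\mathrm{err}_Q(f_j)\le\mathrm{err}_Q(f_{j-1})+\tfrac32\Delta_j+8\xi\le\mathrm{err}_Q(f_{j-1})+2\Delta_j .$$
Since $\sum_j2\Delta_j\le\theta/2$, inequality (5) yields
$$\mathrm{err}_Q(g_J)\le\mathrm{err}_Q(f_J)+\rho_J\le\mathrm{err}_Q(f_0)+\theta.\qquad∎$$

*Proof of Theorem 2.* The parameter $d$ is only an upper bound on the VC dimension, so we may replace it by $d'=d+\lceil\log(1/\beta)/\log(1/\eta)\rceil$. Then $\eta^{d'}\le\beta$ and $d'\log(1/\eta)\le2d\log(1/\eta)+\log(1/\beta)$.

If $\alpha\ge2\eta$, apply Proposition 10. Otherwise apply Proposition 11 with $\theta=\alpha-\eta$, and use $\log(\alpha/\eta)\le\theta/\eta$. ∎

*Proof of Corollaries 3 and 4.* For Corollary 3, apply Proposition 10 with $\eta=\alpha^2\beta^{1/d}$. Then $\eta^d\le\beta$ and $\log(1/\eta)\le2\log(\alpha/\eta)$.

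For Corollary 4, apply Proposition 11 with $\eta=1$ and with $d+\lceil\log_2(1/\beta)\rceil$ in place of $d$. ∎

## C Negative Results on Improving the Overhead

All our lower bounds use the packing argument (Hardt & Talwar, 2010).

**Lemma 12.** Let $A$ have overhead $L$, and let $(Q_v)$ be a finite family with $Q_v\approx_DQ_*$ for all $v$. Suppose that on $Q_v$ the output lies in a set $O_v$ with probability at least $q$. Suppose also that each output belongs to $O_v$ for at most a fraction $p$ of the indices. Then $LD\ge\log(q/p)$.

*Proof.* On $Q_*$, each $O_v$ has probability at least $qe^{-LD}$. The average of these probabilities is at most $p$. ∎

### C.1 Overhead linear in the dimension is necessary

*Proof of Theorem 5(1).* We use a binary search tree for thresholds, as do Feldman & Xiao (2015). The domain is $[d]\times(0,1)$. The hypotheses are $h_c(i,x)=\mathbf 1[x<c_i]$ for $c\in\mathbb Q^d$. This class has VC dimension $d$.

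For $b\in\{0,1\}^{d\times k}$, let $x_{i,j}$ be the number with binary expansion $0.b_{i,1}\cdots b_{i,j-1}1$. Let $P_b$ be uniform on the $dk$ examples $((i,x_{i,j}),b_{i,j})$. The hypothesis with $c_i=0.b_{i,1}\cdots b_{i,k}1$ has error zero under $P_b$.

Let $O_b$ be the set of classifiers with error at most $1/4$ under $P_b$. For a fixed classifier and a uniformly random $b$, the $dk$ error indicators are independent fair bits. By Hoeffding's inequality, each classifier lies in at most a fraction $e^{-dk/8}$ of the sets $O_b$.

Let $U$ be uniform on all examples $((i,x),y)$ in which $x$ is a multiple of $2^{-k}$. Let $Q_b=(1-\zeta)P_b+\zeta U$, with $\zeta$ chosen as follows.

- If $\eta>0$, take $\zeta=\eta$. On $Q_b$ the output lies in $O_b$ with probability at least $3/4$, because $\alpha/(1-\eta)\le1/4$.
- If $\eta=0$, let $n_0\ge1$ bound the expected number of calls and take $\zeta=1/(4n_0)$. Runs on $P_b$ and $Q_b$ can be coupled to agree except with probability $\zeta n_0=1/4$. So on $Q_b$ the output lies in $O_b$ with probability at least $1/2$.

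The ratio $Q_b/U$ lies in $[\zeta,2^{k+1}]$, and $\zeta$ does not depend on $k$. For large $k$, Lemma 12 gives
$$L\,(k+1)\log2\ge dk/8-\log2 .$$
Letting $k\to\infty$ gives $L\ge d/(8\log2)\ge d/6$. ∎

### C.2 The dependence on the gap and the confidence

*Proof of Theorem 5(2).* Choose two hypotheses that agree at a point $x_0$ and disagree at a point $x_1$. Let $a$ be slightly larger than $\alpha$. Put mass $a$ on $(x_1,0)$, mass $\eta$ on $(x_1,1)$, and the rest on $x_0$ with the common label. Form a second distribution by swapping the two labels at $x_1$.

The learner must predict $0$ at $x_1$ on the first distribution and $1$ on the second. Hence $1-\beta\le(a/\eta)^L\beta$. Letting $a$ decrease to $\alpha$ gives
$$L\gamma\ge\log\frac{1-\beta}\beta=\Omega(\log(1/\beta)).\tag{6}$$

Now let $d\ge2$ and $k=d-1$, and let $x_0,\dots,x_k$ be shattered. Set $a=\eta+8(\alpha-\eta)$. For $v\in\{0,1\}^k$, let $Q_v$ put mass $a/k$ on each $(x_i,v_i)$, mass $\eta/k$ on each $(x_i,1-v_i)$, and the rest on $(x_0,0)$. Some hypothesis has error $\eta$ under $Q_v$.

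A classifier with error at most $\alpha$ disagrees with $v$ on at most $k/8$ points. For a fixed classifier, this holds for at most a fraction $e^{-9k/32}$ of the vectors $v$. Any two distributions in the family are related by $\approx_D$ with $D=\log(a/\eta)\le8\gamma$. Lemma 12 gives
$$8L\gamma\ge9k/32-\log(4/3).$$
Together with (6), which also covers bounded $d$, this proves the claim. ∎

### C.3 The logarithm is necessary for proper learners

*Proof of Theorem 5(3).* We use a product of singleton classes, a standard obstruction to proper learning (see Bousquet et al., 2020). Let $N=\lfloor1/(2\alpha)\rfloor$. The domain is $([d]\times[N])\cup\{x_0\}$. For $v\in[N]^d$, let $h_v$ be the indicator of $\{(i,v_i):i\in[d]\}$. This class has VC dimension at most $d$.

Set $a=\eta+2(\alpha-\eta)\le2\alpha$. Under $Q_v$ all labels are $0$. Each point $(i,v_i)$ has mass $\eta/d$, every other point $(i,j)$ has mass $a/d$, and $x_0$ has the rest. Then
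$$\mathrm{err}_{Q_v}(h_u)=\eta+2(\alpha-\eta)\cdot\frac{|\{i:u_i\ne v_i\}|}d .$$
Error at most $\alpha$ requires $u$ and $v$ to agree on at least $d/2$ coordinates. For fixed $u$, this holds for at most a fraction $2^dN^{-d/2}$ of the vectors $v$.

Any two distributions in the family are related by $\approx_D$ with $D=\log(a/\eta)\le2\gamma$. By Lemma 12,
$$2L\gamma\ge\frac d2\log\frac N4-\log\frac43\ge\frac d2\log\frac{9N}{64}\ge\frac d5\log\frac1\alpha .$$
The last step uses $N\ge0.49/\alpha$ and $\alpha\le1/100$. ∎

### C.4 Why learnability alone does not give constant overhead

Corollary 3 uses the polynomial growth of the number of patterns, and some such assumption is needed. A *partial* class consists of maps to $\{0,1,\star\}$, where $\star$ counts as an error. Partial classes of bounded VC dimension are PAC learnable.

Alon et al. (2021) construct partial classes on $[n]$ of VC dimension one with the following property. Any set of total classifiers that contains an extension of every member has size at least $n^{(\log n)^{1-o(1)}}$.

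**Proposition 13.** For these classes and $\alpha=1/(4n)$, every $(\alpha^2,\alpha,1/4)$-learner has overhead at least $(\log(1/\alpha))^{1-o(1)}$.

*Proof.* Let $\eta=\alpha^2$ and let $U$ be uniform on $[n]\times\{0,1\}$. For a member $h$ that is defined somewhere, let $P_h$ be uniform on its labeled examples. Let $Q_h=(1-\eta)P_h+\eta U$.

A classifier with error at most $\alpha$ under $Q_h$ extends $h$. Also $Q_h\approx_{\log(1/\eta)}U$. So the learner's output on $U$ extends $h$ with probability at least $\frac34\eta^L$.

The class has at most $3^n$ members. By a union bound, $\lceil2n\eta^{-L}\rceil$ independent outputs extend all of them with positive probability. Hence $n^{O(L+1)}\ge n^{(\log n)^{1-o(1)}}$. ∎

## D Extending our Results to Approximate DP

A generator is $(\varepsilon,\delta)$-DP if its distributions on neighbouring datasets satisfy $Q(S)\le e^\varepsilon Q'(S)+\delta$ for all $S$. The mixture argument used for selection by Papernot & Steinke (2022) applies to our learners too.

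**Corollary 14.** Suppose a learner has overhead $L$ and chooses its number of calls $K$ before seeing any draw. Run on an $(\varepsilon,\delta)$-DP generator, it is $\big(L\varepsilon,\,(1+e^{L\varepsilon})\,\delta\,\mathbb EK\big)$-DP.

*Proof.* For neighbouring datasets we can write $Q=(1-\delta)Q_0+\delta Q_1$ and $Q'=(1-\delta)Q_0'+\delta Q_1'$ with $Q_0\approx_\varepsilon Q_0'$ (Kairouz et al., 2015).

Runs on $Q$ and $Q_0$ can be coupled to agree except with probability $\delta\,\mathbb EK$. The same holds for $Q'$ and $Q_0'$. Combining these two bounds with $A(Q_0)\approx_{L\varepsilon}A(Q_0')$ proves the claim. ∎

For the learner of Theorem 2, the factor $\mathbb EK$ is polynomial. Generators satisfying Rényi DP are covered after converting their guarantee to $(\varepsilon,\delta)$-DP.
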